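# The Complexity of Bin Endpoints for Discounted-Sum Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A categorizer automaton sorts the discounted sum of a reward sequence into bins with rational endpoints. Its size, and the running time of the synthesis algorithms built on it, grow with the denominators of those endpoints. We ask when this dependence can be avoided if the system is fixed and only the bins are given, in binary. For every fixed Markov decision process (MDP) with integer rewards and an integer discount factor, we classify the problem of deciding whether a given rational payoff can be hit almost surely. It is in P if the set of real payoffs that can be so hit has a countable boundary. Otherwise it is not in P, assuming the Exponential Time Hypothesis (ETH). This follows from a dichotomy for all bounded sets of reals recognized by ω-automata. In particular, under ETH, no polynomial-time algorithm decides whether a fraction lies in the middle-thirds Cantor set. We also show that the problem is coNP-complete for a particular one-state MDP and PSPACE-complete for a particular deterministic MDP.

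## 1 Introduction

The discounted sum $\mathsf{DS}_d(r_0r_1\cdots)=\sum_{i\ge0}r_id^{-i}$ is a standard payoff for infinite executions. When the discount factor $d>1$ is an integer and the rewards are bounded integers, a finite automaton can compare this payoff with a rational threshold (Bansal, Chaudhuri, and Vardi 2022). The *categorizer automata* of Bertrand et al. (2026a) handle a whole partition of $\mathbb R$ into bins at once, and yield an exact algorithm for maximizing piecewise-constant utilities in MDPs.

That algorithm is pseudo-polynomial in two numbers: the largest reward $\mu$ and the largest denominator $q_B$ of a bin endpoint. The accompanying PSPACE lower bound accounts for only one of them, since it uses large rewards and has $q_B=1$. It leaves room for an algorithm that is polynomial in $\log q_B$. Such an algorithm might seem especially plausible when the MDP is fixed and the user merely changes the bins, because a denominator contributes nothing more than a long division.

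In this paper, we ask *which fixed systems can handle bin endpoints in time polynomial in their bit-length*. We answer this for the question used in the lower bound above: can a policy put the payoff in the bin $\{t\}$ almost surely?

Our main technical contribution is a dichotomy for every bounded set $X$ of reals whose base-$d$ expansions form an ω-regular language. Call a point *critical* if each of its neighborhoods contains uncountably many points inside $X$ and uncountably many outside. If there are countably many critical points, membership of a fraction in $X$ is decidable in polynomial time. Otherwise it is not, assuming ETH. The hard side includes the middle-thirds Cantor set.

The lower bound must make a short fraction carry out a long search. Adding periodic expansions with coprime periods enumerates all assignments of a formula, but each summand can inspect only a small part of the assignment. Carries can sometimes combine these parts. In the Cantor set, however, the allowed digits are separated by a gap, which blocks the natural use of carries. We overcome this with an algebraic fact: appending suitable allowed digits to the indicator of a satisfying assignment produces a polynomial of arbitrarily small relative degree.

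**Applications.** For a fixed MDP with integer rewards and discount factor, the almost-sure target problem is in P when the set of almost-sure targets has a countable boundary. Under ETH it is in P only then. For deterministic MDPs, the same criterion governs the computation of optimal piecewise-constant utilities.

For particular systems we obtain completeness results that do not need ETH. It is NP-complete to decide whether the decimal expansion of a fraction contains the digit 7, which gives a one-state MDP with a coNP-complete target problem. For every integer $d\ge2$, there is a deterministic MDP with a PSPACE-complete target problem, and a Markov chain for which an exact question about two bins is PSPACE-hard.

**Related Work.** Boker, Henzinger, and Otop (2015) study the target discounted-sum problem, relate it to Cantor sets, and solve it for integer $d$. Bertrand et al. (2026b) solve a stochastic version in time polynomial in the numerical value of the target's denominator, among other parameters. The PSPACE lower bounds of Hunter and Raskin (2014) and Bertrand et al. (2026a) take the system as part of the input. We know of no earlier lower bound for a fixed system.

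Rational points of Cantor sets have mainly been studied in number theory. Schleischitz (2018) bounds their periods and the distance from the set to other rationals. Rahm et al. (2019) report that the Cantor rationals with denominator $3\le q<3^{10}$ have period below $3\log_3q$. A general bound of this kind would make long division a polynomial-time membership test.

We borrow three techniques. Encoding assignments by residues goes back to Stockmeyer and Meyer (1973). Lemma 4 uses the counting argument behind the Wozencraft ensemble of codes (see Justesen 1972). Theorem 4 follows the bottleneck and leaf-language characterizations of PSPACE (Cai and Furst 1991; Hertrampf et al. 1993), which rest on the theorem of Barrington (1989).

## 2 Rational Points of Regular Sets

This section defines regular sets and critical points (Definition 1), characterizes the latter on automata (Proposition 1), and proves the dichotomy (Theorem 1).

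### 2.1 Preliminaries

**Words and Numbers.** Fix an integer $d\ge2$ and let $\Gamma=\{0,\dots,d-1\}$. For a finite word $v$ over $\Gamma$, let $[v]$ be the integer that it denotes in base $d$. For an infinite word $w$, let $0.w=\sum_{i\ge1}w[i]d^{-i}$. Every number in $[0,1]$ has one or two expansions, and only terminating fractions $a/d^k$ can have two. Rational inputs are given by a numerator and a denominator in binary.

**Muller Automata.** A deterministic Muller automaton has a finite state set $Q$, an initial state, a total transition function, and a family of *accepting* subsets of $Q$. The other subsets are *rejecting*. A word is accepted if the set of states that its run visits infinitely often is accepting. These automata recognize exactly the ω-regular languages (McNaughton 1966). We assume that all states are reachable.

**Degree.** Every function $F:\{0,1\}^m\to\mathbb R$ has a unique expansion
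$$F=\sum_{J\subseteq\{1,\dots,m\}}c_JZ_J,\qquad Z_J(y)=\prod_{i\in J}(1-y_i).$$
Its *degree* is the largest $|J|$ with $c_J\ne0$, which is its degree as a multilinear polynomial. If $F$ is integer-valued, so are the $c_J$, by Möbius inversion. We write $Z=Z_{\{1,\dots,m\}}$ for the indicator of $y=0$. A *Boolean* function takes values in $\{0,1\}$.

**ETH.** We use ETH in the following equivalent form (Impagliazzo, Paturi, and Zane 2001). There is $\delta>0$ such that no deterministic algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\delta N})$.

### 2.2 The Dichotomy

Automata for sets of reals are standard (see Boigelot, Jodogne, and Wolper 2005). We use the following version.

**Definition 1.** A bounded set $X\subseteq\mathbb R$ is *$d$-regular* if $\{w\in\Gamma^\omega\mid j+0.w\in X\}$ is ω-regular for every integer $j$. A real number is *critical* for $X$ if each of its neighborhoods contains uncountably many points of $X$ and uncountably many points of $\mathbb R\setminus X$.

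Let $\mathrm{Mem}(X)$ be the problem of deciding whether a given rational belongs to the fixed set $X$.

**Theorem 1 (Dichotomy).** *Let $X$ be a bounded $d$-regular set. Then $\mathrm{Mem}(X)$ is in* PSPACE*, and:*

1. *if $X$ has countably many critical points, then $\mathrm{Mem}(X)$ is in* P*;*
2. *otherwise, assuming ETH, $\mathrm{Mem}(X)$ is not in* P*.*

*Which case holds is decidable from automata for $X$.*

For a closed set $X$, the first case holds exactly when the boundary $\partial X$ is countable. Indeed, critical points lie in $\partial X$. Conversely, if $\partial X$ is uncountable, then so is its set of condensation points. Every neighborhood of such a point contains uncountably many points of $\partial X\subseteq X$, as well as an interval of the open complement.

The middle-thirds Cantor set is uncountable and equals its boundary. Its ternary expansions form the ω-regular language $\{0,2\}^\omega\cup\{0,2\}^*1(0^\omega\cup2^\omega)$. Hence we obtain the following.

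**Corollary 1.** *Assuming ETH, no polynomial-time algorithm decides whether a given fraction lies in the middle-thirds Cantor set.*

The rest of this section proves Theorem 1. Cutting $X$ at the integers and translating the pieces, we may assume that $X\subseteq[0,1]$. Fix a deterministic Muller automaton for $\{w\mid 0.w\in X\}$, with state set $Q$. It gives the same verdict on all expansions of a number.

**Branching.** A *cell* is a nonempty set $G\subseteq Q$ in which any two states, equal or not, are joined by a nonempty path inside $G$. The states visited infinitely often by a run form a cell. A cell $G$ is *branching* if from some state of $G$ two different digits lead into $G$. A *component* is a strongly connected component. Since $d\ge2$, every bottom component is a branching cell.

**Lemma 1.** *Let $G$ be a cell.*

- *P1. If $G$ is not branching, every word read inside $G$ has period $|G|$.*
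- *P2. If $G$ is branching, there are $z\in G$ and distinct words $u_0,u_1$ of equal length, each leading from $z$ to $z$ and visiting exactly the states of $G$.*

*Proof.* For P1, the transitions inside $G$ form a single cycle. For P2, extend the two digits leaving some $z\in G$ to loops $v_0,v_1$ that tour $G$. Take $u_0=v_0v_1$ and $u_1=v_1v_0$. ∎

Call a word *short* if it is eventually periodic with period at most $|Q|$. Call a state *mixed* if it can reach both an accepting and a rejecting branching cell. There are countably many short words, and by P1 the run on any other word ends in a branching cell. Together with P2, this gives two facts:

- From a mixed state, uncountably many words are accepted and uncountably many are rejected.
- From a state that is not mixed, all words that are not short receive the same verdict.

Predecessors of mixed states are mixed. We may therefore speak of mixed components.

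**Proposition 1.** *The set $X$ has uncountably many critical points if and only if some component is both mixed and branching.*

*Proof.* We may ignore the countably many terminating fractions. For any other $t=0.w$, the intervals given by the prefixes of $w$ form a neighborhood basis of $t$. The map $w\mapsto0.w$ is at most two-to-one, so $t$ is critical exactly when the run on $w$ visits only mixed states. If some mixed component is branching, P2 gives uncountably many such words. If none is, P1 shows that all such words are short. ∎

This condition can be checked on the automaton, which proves the last sentence of Theorem 1.

**Upper Bounds.** The input $1$ can be treated separately, so let $t=p/q\in[0,1)$. Long division produces the remainders $t_k=d^kt\bmod1$ and an expansion $w$ with $w[k+1]=\lfloor dt_k\rfloor$. The pair of the current state and remainder takes at most $|Q|q$ values. Thus the states visited infinitely often are those visited between steps $|Q|q$ and $2|Q|q$. They can be found in polynomial space.

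Now suppose that no mixed component is branching. The sequence $(t_k)$ is periodic from index $k_0=\lceil\log_2q\rceil$. We first test whether $t_{k_0+T}=t_{k_0}$ for some $1\le T\le|Q|$. This holds exactly when $w$ is short, and then we evaluate the automaton on the resulting lasso.

Suppose that $w$ is not short, and that the $\ell\ge T$ digits after position $k$ have period $T\le|Q|$. Then $t_k$ is within $d^{-\ell}$ of a fraction $a/(d^T-1)$. The two are different, since otherwise $t_{k+T}=t_k$. Their distance is therefore at least $1/(qd^T)$, which gives $\ell\le\log_dq+T$.

By P1, the run leaves each mixed component within $O(\log q)$ steps. So within $O(\log q)$ steps it reaches a state that is not mixed, and this state determines the verdict. This proves part 1.

### 2.3 Construction That Keeps the Denominator Short

We now prove part 2, by a reduction from satisfiability.

**High-Level Idea.** We build an expansion $B_0B_1\cdots$ whose $k$-th block tests the $k$-th assignment of a formula. Split the clauses into $m$ groups, and let $y_i$ indicate a violated clause in group $i$. A block should contain a forbidden pattern exactly when $Z(y)=1$.

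The bit-length of the resulting fraction is governed by the degree of the block's numerical value as a function of $y$. The function $Z$ has full degree, which saves nothing over exhaustive search. However, the block may also contain allowed digits that depend on $y$ in any way we like. For example, if $f$ indicates that exactly one of three bits is $1$, then
$$3Z+f=3-2(y_1+y_2+y_3)+(y_1y_2+y_1y_3+y_2y_3).$$
So one extra ternary digit lowers the degree from three to two. We show that enough extra digits lower it to an arbitrarily small fraction of $m$.

**Periodic Sums.** The following lemma turns a description of the blocks into a fraction. It underlies all our lower bounds.

**Lemma 2.** *Let $B_0,B_1,\dots\in\Gamma^\Lambda$ satisfy $[B_k]=\sum_jh_j(k)$, where the sum is finite and each $h_j:\mathbb N\to\mathbb Z$ has period $M_j$. Then*
$$0.B_0B_1\cdots=\sum_j\frac{\sum_{k<M_j}h_j(k)\,d^{\Lambda(M_j-1-k)}}{d^{\Lambda M_j}-1}.$$
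*In particular, this fraction is computable in time polynomial in $\Lambda$ and the total size of the tables $h_j(0),\dots,h_j(M_j-1)$.*

*Proof.* The left-hand side is $\sum_j\sum_{k\ge0}h_j(k)d^{-\Lambda(k+1)}$. Sum the geometric series over each residue class modulo $M_j$. ∎

As an illustration, take $d=3$ and $\Lambda=m$. Let the $j$-th digit of $B_k$ be $2$ if the $j$-th prime divides $k$, and $0$ otherwise. This gives a Cantor rational with bit-length polynomial in $m$ and period at least $2^m$. So periods are not logarithmic in general.

**Lowering the Degree.** The next lemma states the algebraic fact that we need.

**Lemma 3.** *For all integers $b\ge2$ and $c$, and every $\eta>0$, there are $m\ge1$, $L\ge0$ and Boolean functions $f_1,\dots,f_L$ on $\{0,1\}^m$ such that*
$$F=cZ+\sum_{i=1}^Lb^{-i}f_i$$
*has degree at most $\eta m$.*

Its proof iterates the following step. What matters is that the saving in degree does not depend on $A$.

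**Lemma 4.** *For every integer $A\ge1$ and every sufficiently large even $\nu$, there is a Boolean function $g$ on $\{0,1\}^\nu$ such that $AZ+g$ has degree at most $0.9\nu$.*

*Proof.* Identify $\mathbb F_2^\nu$, as an $\mathbb F_2$-vector space, with the plane over the field of $2^{\nu/2}$ elements. The $2^{\nu/2}+1$ lines through the origin are $\mathbb F_2$-subspaces. Each nonzero vector lies on exactly one of them, and any two of them span the whole space.

The number of vectors of Hamming weight above $0.9\nu$ is at most $2^{H(0.1)\nu}\le2^{0.47\nu}$, where $H$ is the binary entropy. For large $\nu$, there are therefore $A$ lines $W_1,\dots,W_A$ that contain no such vector.

Let $W_j^\perp$ be the orthogonal complement of $W_j$ for the standard inner product on $\mathbb F_2^\nu$. Its indicator is
$$\mathbf 1_{W_j^\perp}(y)=\frac1{|W_j|}\sum_{v\in W_j}\ \prod_{i:\,v_i=1}(1-2y_i),$$
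which has degree at most $0.9\nu$. For $j\ne j'$ we have $W_j^\perp\cap W_{j'}^\perp=(W_j+W_{j'})^\perp=\{0\}$. Hence $\sum_j\mathbf 1_{W_j^\perp}$ equals $A$ at the origin and is $0$ or $1$ elsewhere. It has the required form. ∎

*Proof of Lemma 3.* For $\eta=1$, take $m=1$ and $L=0$. It suffices to pass from $\eta$ to $0.9\eta$.

Suppose that $F$ has degree at most $\eta m$, and write
$$F=c_0+\sum_{j=1}^hc_jZ_{J_j},\qquad c_j\ne0,\quad 1\le|J_j|\le\eta m\quad(1\le j\le h).$$
Since $b^LF$ is integer-valued, each $A_j=|c_j|\,b^{L+j}$ is a positive integer. Choose an even $\rho$ so large that Lemma 4 applies to $A_j$ and $\nu=\rho|J_j|$ for every $j$.

Substitute for each variable the disjunction of $\rho$ new variables. This gives a function $F'$ of $m'=\rho m$ variables. The function $Z$ becomes the indicator of the origin in the new variables, and each $f_i$ remains Boolean. Each $Z_{J_j}$ becomes $Z_{J'_j}$ for a set $J'_j$ of size $\rho|J_j|$. The coefficients $c_j$ do not change.

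Lemma 4 gives a Boolean function $g_j$ of the variables in $J'_j$ such that $R_j=A_jZ_{J'_j}+g_j$ has degree at most $0.9\rho|J_j|\le0.9\eta m'$. Put $f_{L+j}=g_j$ if $c_j>0$, and $f_{L+j}=1-g_j$ if $c_j<0$. Then
$$c_jZ_{J'_j}+b^{-(L+j)}f_{L+j}=\begin{cases}b^{-(L+j)}R_j&\text{if }c_j>0,\\ b^{-(L+j)}(1-R_j)&\text{if }c_j<0.\end{cases}$$
Summing over $j$ shows that $F'+\sum_{j=1}^hb^{-(L+j)}f_{L+j}$ has degree at most $0.9\eta m'$. It has the required form, with $L+h$ Boolean functions. ∎

**Loops and an Exit.** By Proposition 1, some component $C$ is mixed and branching. We claim that there are a branching cell $G$ and a bottom component $E$, reachable from $G$, such that exactly one of $G$ and $E$ is accepting.

Indeed, $C$ reaches an accepting branching cell $G_1$ and a rejecting one $G_0$. Let $E_i$ be a bottom component reachable from $G_i$. If the verdicts of $G_i$ and $E_i$ differ for some $i$, take that pair. Otherwise the verdicts of $E_0$ and $E_1$ differ. Then take $G=C$, and let $E$ be the one whose verdict differs from that of $C$.

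Take $z,u_0,u_1$ for $G$ from Lemma 1, named so that $\Delta=[u_1]-[u_0]>0$. Put $b=d^{|u_0|}$, so that $\Delta<b$. Let $x$ be a word leading from the initial state to $z$. We choose a word $e$ with three properties:

- (a) it leads from $z$ into $E$;
- (b) read from any state of $E$, it visits every state of $E$;
- (c) $|e|=\ell|u_0|$ for some $\ell$, and $c=([e]-[u_0^\ell])/\Delta$ is an integer.

Start with a word satisfying (a). For each state of $E$ in turn, append a tour of $E$ starting where the word so far leads from that state. This ensures (b). Pad to a multiple of $|u_0|$, and append $|u_0|$ more digits. Since $\Delta<b$, these digits can give $[e]$ any residue modulo $\Delta$, which ensures (c). Appending digits preserves (a) and (b), because no transition leaves $E$.

**The Construction.** Fix $\eta>0$, and apply Lemma 3 to $b$, $c$ and $\eta$. All objects chosen so far are constants of the reduction. For $y\in\{0,1\}^m$, define the block
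$$B(y)=\begin{cases}e\;u_{f_1(y)}\cdots u_{f_L(y)}&\text{if }y=0,\\ u_0^\ell\;u_{f_1(y)}\cdots u_{f_L(y)}&\text{otherwise.}\end{cases}$$
All blocks have the same length, and
$$[B(y)]=[u_0^{\ell+L}]+\Delta\,b^LF(y).\tag{1}$$

Let $\varphi$ be a 3-CNF formula with $N$ clauses. Split the clauses into $m$ groups of size at most $\lceil N/m\rceil$. The *type* of a variable is the set of groups in which it occurs. Fix a distinct prime $p_\tau$ for each of the fewer than $2^m$ possible types $\tau$. If $N_\tau$ variables have type $\tau$, let $M_\tau$ be the least power of $p_\tau$ that is at least $2^{N_\tau}$. Thus $M_\tau\le p_\tau2^{N_\tau}$.

For $k\ge0$, let $\alpha_k$ assign to the variables of each type $\tau$ the $N_\tau$ lowest bits of $k\bmod M_\tau$. By the Chinese remainder theorem, every assignment equals $\alpha_k$ for infinitely many $k$. Let $y_i(k)=1$ if $\alpha_k$ violates a clause in group $i$, and $y_i(k)=0$ otherwise. The reduction outputs $t=0.w$, where
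$$w=x\,B(y(0))\,B(y(1))\cdots.$$

**Correctness.** If $\varphi$ is unsatisfiable, then $y(k)\ne0$ for all $k$. Hence $w\in x\{u_0,u_1\}^\omega$, and the states visited infinitely often are exactly those of $G$.

If $\varphi$ is satisfiable, then infinitely many blocks begin with $e$. The first of them is read from $z$, so the run enters $E$ by (a). By (b), it then visits every state of $E$ infinitely often.

Exactly one of $G$ and $E$ is accepting. So whether $t\in X$ determines whether $\varphi$ is satisfiable.

**Size.** By (1), the value $[B(y(k))]$ is a fixed integer combination of the sequences $Z_J(y(k))$ with $|J|\le\eta m$. Such a sequence depends only on the variables whose type meets $J$. These are the variables occurring in the groups of $J$, and there are at most $3|J|\lceil N/m\rceil\le3\eta(N+m)$ of them. The sequence therefore has period
$$\prod_{\tau\cap J\ne\emptyset}M_\tau=O(2^{3\eta N}),$$
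where the hidden constant depends on $\eta$ but not on $\varphi$.

By Lemma 2, we can compute $t$ in time $O((N2^{3\eta N})^a)$, for an exponent $a$ independent of $\eta$. A polynomial-time algorithm for $\mathrm{Mem}(X)$ would thus decide satisfiability in time $O((N2^{3\eta N})^{a'})$, with $a'$ also independent of $\eta$. For small $\eta$ this contradicts ETH. This proves Theorem 1. ∎

## 3 Application: Policy Synthesis in a Fixed MDP

We now apply the dichotomy to MDPs, and determine the exact complexity for some particular systems.

### 3.1 Preliminaries

**MDPs.** We use the model of Bertrand et al. (2026a). An MDP $\mathcal M$ has finitely many states and actions, an initial state, rational transition probabilities, integer rewards $r(s,a)$, and an integer discount factor $d\ge2$. Each state has at least one enabled action. Policies may randomize and depend on the history.

The payoff of a play $s_0a_0s_1a_1\cdots$ is $\mathsf{DS}_d=\sum_{k\ge0}r(s_k,a_k)d^{-k}$. It lies in $[-D,D]$, where $D=\mu d/(d-1)$ and $\mu$ is the largest absolute reward. An MDP is *deterministic* if all transition probabilities are $0$ or $1$. It is a *Markov chain* if each state has exactly one enabled action.

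**Binnings and Utilities.** A *rational binning* is a finite partition of $\mathbb R$ into intervals with rational endpoints, singletons included. A *piecewise-constant utility* $u$ gives each bin a rational value. The optimal expected utility is $V_u^*(\mathcal M)=\sup_\theta\mathbb E^\theta[u(\mathsf{DS}_d)]$. Some policy attains it (Bertrand et al. 2026a, Thm. 2).

### 3.2 Problem Statement and Overview

The *target set* of $\mathcal M$ is
$$K(\mathcal M)=\{t\in\mathbb R\mid \Pr\nolimits^\theta[\mathsf{DS}_d=t]=1\text{ for some policy }\theta\}.$$
The *target problem* of $\mathcal M$ is $\mathrm{Mem}(K(\mathcal M))$. Equivalently, it asks whether $V_u^*(\mathcal M)=1$ for the three-bin utility $u=\mathbf 1_{\{t\}}$. Throughout, $\mathcal M$ is fixed and is not part of the input.

**Theorem 2 (Classification).** *The target problem of every MDP $\mathcal M$ is in* PSPACE*. Moreover:*

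1. *If $\partial K(\mathcal M)$ is countable, the target problem is in* P*. If $\mathcal M$ is also deterministic, then $V_u^*(\mathcal M)$ is computable in polynomial time from any rational binning and piecewise-constant utility $u$.*
2. *If $\partial K(\mathcal M)$ is uncountable then, assuming ETH, the target problem is not in* P*. In particular, $V_u^*(\mathcal M)$ is then not computable in polynomial time, already for three bins.*

*Which case holds is decidable from $\mathcal M$.*

For deterministic MDPs, the value of $\mathbf 1_{\{t\}}$ is $0$ or $1$. So part 2 also excludes approximation with additive error below $1/2$.

Theorem 2 settles a basic question about categorizers: is any reward sequence over $\{-\mu,\dots,\mu\}$ sent to the bin $\{t\}$? For fixed $\mu\ge1$ and $d$, this is the target problem of the one-state MDP with these rewards.

- If $d\le2\mu+1$, the target set is $[-D,D]$, and the problem is trivial.
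- If $d>2\mu+1$, the target set is uncountable and is covered, for each $k$, by $(2\mu+1)^k$ intervals of length $2Dd^{-k}$. It thus equals its boundary, and under ETH the problem is not in P.

**Theorem 3 (One state).** *It is* NP*-complete to decide whether the decimal expansion of a given fraction in $[0,1)$ contains the digit $7$. The one-state MDP with $d=10$ and rewards $\{0,\dots,9\}\setminus\{7\}$ has a* coNP*-complete target problem.*

**Theorem 4 (Polynomial space).** *For every integer $d\ge2$, there are the following systems with discount factor $d$ and rewards in $\{0,\dots,d-1\}$:*

1. *a deterministic MDP whose target problem is* PSPACE*-complete;*
2. *a Markov chain for which it is* PSPACE*-hard to decide, given a rational $t$, whether $\Pr[\mathsf{DS}_d\ge t]\ge1-t$.*

The second part uses only two bins, so hardness is not confined to singleton bins.

**High-Level Idea.** Theorem 2 follows from Theorem 1 once the target set is known to be regular. For Theorems 3 and 4 we choose the system ourselves, and so we can do without Lemma 3. In Theorem 3, a borrow in a subtraction computes the conjunction of all clauses. In Theorem 4, the system multiplies permutations and thereby retains information from one block to the next.

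### 3.3 Proof of Theorem 2

The following proposition is proved in the supplementary material, by tracking gap values.

**Proposition 2.** *The set $K(\mathcal M)$ is compact and $d$-regular, and automata for it can be computed from $\mathcal M$.*

Theorem 1 and the remark on closed sets now give every claim except the one about general utilities.

For that claim, let $\mathcal M$ be deterministic. Then $K(\mathcal M)$ is the set of payoffs of plays, and $V_u^*(\mathcal M)$ is the largest utility of a bin that meets it. Endpoints are tested by the algorithm for the target problem. It remains to test open intervals, which we may assume to be bounded.

Let $K_s$ be the set of payoffs from state $s$. Its minimum and maximum are fixed rationals, since memoryless policies attain them (Puterman 1994). To decide whether $K_s$ meets $(x,y)$, proceed as follows.

1. If $(x,y)$ contains $\min K_s$ or $\max K_s$, answer yes.
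2. Otherwise, if $(x,y)$ is not contained in $[\min K_s,\max K_s]$, answer no.
3. Otherwise, for each enabled action $a$, query its successor state with the interval $\big(d(x-r(s,a)),\,d(y-r(s,a))\big)$. Answer yes if some query does.

At depth $k$ the intervals have length $d^k(y-x)$, so the depth is linear in the bit-length of the input. The queries that reach step 3 at depth $k$ have their left endpoints in $(d^kx+\mathbb Z)\cap[-D,D]$. Hence there are $O(1)$ distinct queries at each depth, and the test takes polynomial time. ∎

### 3.4 Proof of Theorem 3

If a $7$ occurs in the expansion of $p/q$, it occurs among the first $q$ digits. Any given digit can be computed by modular exponentiation. So the first problem is in NP.

For hardness, take a 3-CNF formula with $N$ clauses. Let $\alpha_k$ make the $i$-th variable true exactly when the $i$-th prime divides $k$. Every assignment arises in this way. Let $v_j(k)\in\{0,1\}$ indicate that $\alpha_k$ violates clause $j$. This sequence has polynomial period, namely a product of at most three of the primes. Define blocks of $N+1$ digits by
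$$[B_k]=8\cdot10^N-1+\sum_{j=1}^N10^{j-1}v_j(k).$$

If $\alpha_k$ satisfies the formula, then $B_k=79\cdots9$. Otherwise, the borrow caused by subtracting $1$ stops at the first violated clause, and $B_k$ consists of an $8$ followed by digits in $\{0,1,9\}$. Thus $w=B_0B_1\cdots$ contains a $7$ exactly when the formula is satisfiable.

Every block starts with $7$ or $8$, so $w$ is the only expansion of $t=0.w$. By Lemma 2, $t$ is computable in polynomial time.

Finally, $10t$ is in the target set of the one-state MDP exactly when some expansion of $t$ avoids $7$. This gives coNP-hardness. Membership in coNP follows from the first paragraph, since the two expansions of a terminating decimal can be checked directly. ∎

### 3.5 Proof of Theorem 4

We use two facts about the symmetric group $S_5$, both from Barrington (1989).

- Every 5-cycle has the form $\alpha\beta\alpha^{-1}\beta^{-1}$ for 5-cycles $\alpha,\beta$.
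- Given a Boolean circuit of fan-in two and depth $h$, and a 5-cycle $\sigma$, one can compute a *program* in time polynomial in $4^h$ and the size of the circuit. This is a list of instructions, each selecting one of two elements of $S_5$ according to one input bit. The product of the selected elements is $\sigma$ if the circuit accepts, and the identity $1$ otherwise.

We reduce from the PSPACE-complete problem of evaluating $\Phi=\exists x_1\forall x_2\cdots\forall x_n\,\varphi$, with $n$ even and $\varphi$ in 3-CNF (Stockmeyer and Meyer 1973). The value of $\Phi$ is that of the complete binary NAND tree of depth $n$ whose leaf $v\in\{0,1\}^n$ has value $\varphi(v)$.

**A Long Product.** For each node $v$ and 5-cycle $\sigma$, we define a word $W(v,\sigma)$ over $S_5$ of length $8^{n-|v|}$. At a leaf, it is $\sigma$ if $\varphi(v)$ holds and $1$ otherwise. At an inner node, use a fixed choice of 5-cycles with $\alpha\beta\alpha^{-1}\beta^{-1}=\sigma^{-1}$, and put
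$$W(v,\sigma)=W(v0,\alpha)\,W(v1,\beta)\,W(v0,\alpha^{-1})\,W(v1,\beta^{-1})\;\sigma\,1\cdots1,$$
padded to the stated length.

By induction, the product of $W(v,\sigma)$ is $\sigma$ if $v$ is true and $1$ otherwise. Fix a 5-cycle $\sigma_0$, and let $\gamma_0\cdots\gamma_{8^n-1}$ be the word for the root and $\sigma_0$. Each letter is a 5-cycle or $1$.

Let $p_1,\dots,p_{3n+1}$ be the first $3n+1$ primes, and let $M>8^n$ be their product. The *residue bits* of $k$ indicate, for each $i$ and each $a<p_i$, whether $k\equiv a\pmod{p_i}$. The following routine lemma is proved in the supplementary material.

**Lemma 5.** *Write $\bar k=k\bmod M$. One can compute in polynomial time circuits of depth $O(\log|\Phi|)$ that decide the following from the residue bits of $k$:*

- *(a) for each 5-cycle $\sigma$, whether $\bar k<8^n$ and $\gamma_{\bar k}=\sigma$;*
- *(b) whether $\bar k=8^n-1$.*

**The Fraction.** We use the alphabet $(S_5\times S_5)\cup\{\#\}$. Block $k$ has three parts, all evaluated on the residue bits of $k$:

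1. the 24 programs for (a), each with its own output $\sigma$, written in the first coordinate;
2. the program for (b), with output $\sigma_0$, written in the second coordinate;
3. the letter $\#$.

The unused coordinate is always $1$. Encode the letters by distinct words in $01\{0,1\}^{14}$, and let $w\in\Gamma^\omega$ be the concatenation of the encoded blocks.

Each position of a block depends on $k$ only through a single residue $k\bmod p_i$. So Lemma 2 computes $t=0.w$ in polynomial time. Since $w$ is not eventually constant, $t$ is not a terminating fraction and $w$ is its only expansion.

**The Automaton.** A fixed deterministic automaton $\mathcal B$ over $\Gamma$ decodes the letters and keeps their product $(g,h)$. On $\#$ it does nothing if $h=1$. If $h\ne1$, it moves to a sink $\top$ when $g\ne1$, and to a sink $\bot$ when $g=1$. Invalid codes lead to $\top$.

On $w$, the first $\#$ read with $h\ne1$ is at the end of block $8^n-1$. At that point $g=\gamma_0\cdots\gamma_{8^n-1}$. Hence the run on $w$ avoids $\bot$ exactly when $\Phi$ is true.

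**The Deterministic MDP.** Its states are pairs $(z,c)$ of a state of $\mathcal B$ and a digit. The initial state is the initial state of $\mathcal B$ paired with $0$. Every action at $(z,c)$ has reward $c$. The action $c'\in\Gamma$ leads to $(z',c')$, where $z'$ is the successor of $z$ on $c'$. All actions are enabled, except that only $0$ is enabled when $z=\bot$.

A play with action sequence $w'$ has payoff $0.w'$. So $t$ is a target exactly when $w$ is a legal action sequence. Since $w$ has infinitely many nonzero digits, this holds exactly when its run avoids $\bot$. Together with the upper bound of Theorem 2, this proves part 1.

**The Markov Chain.** Choose uniformly among the enabled actions. The payoff $Y$ can be generated as follows. Draw $U$ uniformly from $[0,1]$, and truncate its expansion after the first prefix that leads to $\bot$, if there is one. Since $Y\le U$,
$$\Pr[Y\ge t]=1-t-\Pr[Y<t\le U].$$

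If $Y<t\le U$, then the truncating prefix is also a prefix of $w$. So the last probability is zero when the run on $w$ avoids $\bot$.

Otherwise, let $v$ be the shortest prefix of $w$ that leads to $\bot$. For all $U$ in the nonempty interval $[t,([v]+1)d^{-|v|})$, we have $Y=[v]d^{-|v|}<t$. So the last probability is positive.

Thus $\Pr[Y\ge t]\ge1-t$ exactly when $\Phi$ is true. This proves part 2. ∎

## 4 Conclusion

The denominators of bin endpoints are a source of hardness in their own right, even when the MDP, its rewards and its discount factor are all fixed. Under ETH, the boundary of the target set determines exactly when the almost-sure target problem is in P.

Two questions remain. First, Theorem 1 gives only a superpolynomial lower bound, and we do not know whether membership in the middle-thirds Cantor set is coNP-hard. The exponent of $q$ cannot be bounded away from zero for that set. Rahm et al. (2019, §6.2) deduce from a theorem of Bourgain that its rational points have period $O(q^\delta)$ for every $\delta>0$, so long division can be stopped after that many digits.

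Second, our classification covers general utilities only for deterministic MDPs. For stochastic systems it covers the almost-sure problem, and a classification of exact expected utilities is open.

## A Supplementary Material

### A.1 Target Sets

*Proof of Proposition 2.* Write $t=j+0.w$ with $j\in\mathbb Z$. After rewards $r_0,\dots,r_{k-1}$, the *gap value*
$$g_k=d^k\Big(t-\sum_{i<k}r_id^{-i}\Big)$$
is the payoff that the rest of the play must have for the total to be $t$. By induction, $g_k=j_k+0.w[k+1]w[k+2]\cdots$, where
$$j_0=j,\qquad j_{k+1}=d(j_k-r_k)+w[k+1].$$
If a play has payoff $t$, then $|g_k|\le D$, and so $|j_k|\le D+1$ for all $k$. Conversely, if the $j_k$ are bounded, then the partial sums converge to $t$.

Consider the alternating safety automaton whose states are pairs $(s,i)$, with $s$ a state of $\mathcal M$ and $i$ an integer with $|i|\le D+1$. On a digit $c$, it chooses an enabled action $a$ existentially and a successor $s'$ of positive probability universally. It then moves to $(s',d(i-r(s,a))+c)$, and fails if this pair is out of range.

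An accepting run tree on $w$ from $(s_{\mathrm{init}},j)$ is a policy all of whose plays have payoff $t$. Conversely, suppose that a policy has payoff $t$ almost surely. Then every history of positive probability extends to a play with payoff $t$. Choosing an action of positive probability at each such history gives an accepting run tree.

So for $|j|\le D+1$, this automaton recognizes $\{w\mid j+0.w\in K(\mathcal M)\}$. For other $j$, that language is empty. Languages of alternating safety automata are effectively ω-regular (Miyano and Hayashi 1984), and they are closed by König's lemma. Hence $K(\mathcal M)$ is $d$-regular. As a finite union of continuous images of compact sets, it is compact. ∎

### A.2 Circuits for the Blocks

*Proof of Lemma 5.* We first recover $\bar k$ in binary, by the standard method (Beame, Cook, and Hoover 1986). For each $i$ and $a<p_i$, precompute the number in $[0,M)$ that is congruent to $a$ modulo $p_i$ and to $0$ modulo the other primes. The residue bits select $3n+1$ of these numbers.

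Their sum is congruent to $k$ modulo $M$ and is less than $(3n+1)M$. Add them, subtract each of $0,M,\dots,3nM$ in parallel, and select the result that lies in $[0,M)$. Iterated addition, comparison and selection all have logarithmic depth. This gives (b), as well as the test $\bar k<8^n$.

The $n$ octal digits of $\bar k$ describe a descent through the recursive definition of $W$. A digit in $\{0,1,2,3\}$ selects one of the four subwords, and moves to the child given by its lowest bit. A larger digit selects the final part $\sigma1\cdots1$.

A fixed finite automaton reading these digits therefore either finds the letter $\gamma_{\bar k}$ in such a final part, or finds the 5-cycle attached to a leaf. In the latter case, the leaf consists of the lowest bits of the digits, and $\gamma_{\bar k}$ is determined by the value of $\varphi$ there. The automaton is simulated by composing its transition maps along a balanced tree, and a 3-CNF formula is evaluated in logarithmic depth. This gives (a). ∎
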